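# Data distribution tailoring with duplicates: bounded regret and a cube-root law for learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set with prescribed group counts often has to be assembled by buying random tuples from several sources. This is the data distribution tailoring (DT) problem. When sources are finite, duplicates make each source less productive as it is used, and the exact dynamic program needs a counter for every source–group pair. We study how closely efficient policies can follow this optimum. Sources are disjoint, uniformly sampled and of known size. A regularity condition bounds cost ratios and keeps the quotas away from the available supply.

Suppose the group distributions are known and each source's size is at least a fixed fraction of the total quota $Q$. We show that re-solving a linear program costs at most the optimum plus a constant. The constant depends on the dimensions, the regularity parameter and a condition number of the distribution matrix, but not otherwise on the quotas or source sizes. Degenerate programs are allowed.

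If the distributions are unknown, we achieve regret $O(\min\{Q^{1/2},M^{1/3}\})$ for fixed dimensions and regularity parameter, where $M$ is the largest source size. This bound needs no condition number, and it is tight for $M\ge 10Q$.

## 1 Introduction

An analyst who needs enough records from each demographic group can seldom obtain them economically from one source. Nargesian, Asudeh and Jagadish [2] formalized the task of combining sources as data distribution tailoring. Each query buys a random tuple, and the goal is to meet all group quotas at minimum expected cost. Chang et al. [1] revisited the problem and distinguished four variants, according to whether the distributions are known and whether duplicates matter. They recommend duplicate-aware algorithms unless the sources are very large.

The recommended setting is the least understood. The dynamic program of [1, 2] ignores duplicates. The duplicate-aware heuristics are bounded only by the cost of collecting each group separately. The learning guarantees concern a surrogate reward and do not bound the money spent. The heuristics can also lose a constant fraction of the optimum.

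**Example 1** Three unit-cost sources, so large that duplicates can be ignored, have group distributions $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0.5,0.5,0)$. The quotas are $(q,q,0)$. CoupColl and RatioColl [1, 2] always query the best source for a single group, so they pay $10q/3$. Querying only the third source costs $2q+O(\sqrt q)$.

A linear program repairs this example, but it does not determine the optimal cost $F$ accurately. Its value here is $2q$, which is $\Theta(\sqrt q)$ below $F$. Duplicates add a second obstacle, because a policy's choices change the distributions it will face later.

**Summary of Results** The *regret* of a policy is its expected cost minus $F$. The upper bounds below concern $\eta$-regular instances (Definition 2) with $n$ sources and $m$ groups.

- We prove a lower bound on $F$ for every feasible instance. It is the expected value of one linear program whose right-hand sides are independent sums of exponential variables. (§3.1)
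- For known distributions and source sizes at least $\eta Q$, the policy PlanColl comes within an additive $\mathrm{poly}(n,m,1/\eta,\kappa)$ of this bound. Here $\kappa$ is a condition number of the distribution matrix. This determines $F$ up to the same constant. (§3.2–3.4)
- For unknown distributions and known sizes, the policy PlanLearn has regret at most $\mathrm{poly}(n,m,1/\eta)\cdot\min\{Q^{1/2},M^{1/3}\}$. (§4.1–4.2)
- This rate is optimal whenever $Q\ge100$ and $M\ge10Q$, already for two sources and two groups. In particular, for $M=10Q$ the worst-case price of learning is $\Theta(Q^{1/3})$, below the usual square-root rate of bandit problems. (§4.3)

**Table 1** Comparison of guarantees, under the assumptions above

| Scenario | Algorithm | Regret in cost |
|---|---|---|
| Known | Exact dynamic program | $0$, with a state of dimension $nm$ |
| Known | CoupColl, RatioColl [1, 2] | Can be $\Omega(Q)$ |
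| Known | PlanColl | $O(1)$ (Theorem 2) |
| Unknown | UCB, EpsilonGreedy [1, 2] | No bound given |
| Unknown | PlanLearn | $O(\min\{Q^{1/2},M^{1/3}\})$ (Theorem 3) |
| Unknown | Any policy, worst case | $\Omega(\min\{Q^{1/2},M^{1/3}\})$ (Theorem 4) |

The contribution is theoretical. We have not optimized the polynomial factors and report no experiments.

## 2 Problem definition

### 2.1 Sources, groups and costs

The sources $D_1,\dots,D_n$ are disjoint and have known sizes $M_i$. Let $M=\max_iM_i$. Every tuple belongs to exactly one of the groups $G_1,\dots,G_m$, and $P_{ij}$ is the fraction of $D_i$ that lies in $G_j$.

A query to $D_i$ costs $C_i>0$ and returns a uniform tuple, with replacement. The policy observes the tuple's group and whether it is *fresh*, that is, not seen before.

We allow $M_i=\infty$, meaning independent samples without duplicates. Ratios such as $M_i/(M_i-l)$ are then $1$, and finite terms divided by $M_i$ are $0$.

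**Definition 1 (DT with duplicates)** Given integer quotas $\mathcal Q=(Q_1,\dots,Q_m)$ with sum $Q\ge1$, query sources adaptively until at least $Q_j$ distinct tuples of each $G_j$ have been seen. Let $F$ be the minimum expected cost over all policies that know $P$.

**Definition 2** Let $0<\eta<1$ and $S_j=\{i:P_{ij}\ge\eta\}$. An instance is *$\eta$-regular* if all costs lie in $[\eta,1]$ and
$$Q_j\le(1-\eta)\sum_{i\in S_j}M_iP_{ij}\qquad\text{for all }j.$$

Our algorithms receive $\eta$, and instances are $\eta$-regular except in Theorem 1. Put
$$w=2/\eta^3,\qquad \lambda=\eta/(wm),\qquad a=\lceil4/\lambda\rceil .$$
The letter $K$ denotes a number, at least $1$, that is bounded by a fixed polynomial in $n,m,1/\eta$. In §3 the polynomial may also involve $\kappa$. The value of $K$ can change between occurrences.

### 2.2 Tapes

List the tuples of $D_i$ in order of first appearance. This *tape* is a uniformly random ordering. Anyone who knows $M_i$ can simulate the duplicates, so a policy amounts to a randomized rule that repeatedly selects a tape and reads its next entry. We call one such read a *step*. It is implemented by querying until a fresh tuple arrives.

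**Table 2** Notation

| Symbol | Meaning |
|---|---|
| $z_i$ | Depth of $D_i$: the number of entries read |
| $Z$ | Final depth vector |
| $N_{ij}(l)$ | Number of $G_j$ tuples among the first $l$ entries of tape $i$ |
| $\xi_{ij}(l)$ | $N_{ij}(l)-lP_{ij}$ |
| $\xi(z)$ | Vector with coordinates $\sum_i\xi_{ij}(z_i)$ |
| $r$ | Remaining quotas $\mathcal Q-P^\top z-\xi(z)$, possibly negative |
| $\rho$ | The *level*, $\max_jr_j$ |

Let $\phi_i$ be piecewise linear on $[0,M_i]$, with $\phi_i(0)=0$ and slope $C_iM_i/(M_i-l)$ on $[l,l+1]$. Set $\phi_i=+\infty$ elsewhere, and let $\phi(x)=\sum_i\phi_i(x_i)$. A query at depth $l$ is fresh with probability $(M_i-l)/M_i$. Hence a policy that never queries an exhausted source has expected cost $\mathbb E\phi(Z)$.

The slope of $\phi_i$ rises by at least $\eta/M_i$ at each integer. Therefore, for any subgradient $c$ of $\phi$ at $x^\circ$,
$$\phi(x)-\phi(x^\circ)-\langle c,x-x^\circ\rangle\ \ge\ \sum_i\frac{\eta\,(|x_i-x_i^\circ|-1)_+^2}{2M_i}.\tag{1}$$

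### 2.3 Plans and losses

Given a matrix $A\in[0,1]^{n\times m}$, a *plan* at the current state is a minimizer $d\ge0$ of
$$\phi(z+d)+w\,\|(r-A^\top d)_+\|_1.\tag{2}$$
Comparison with $d=0$ gives $\|d\|_1\le\rho/\lambda$. So only $O(nQ/\lambda)$ linear pieces matter, and (2) is a linear program with $\mathrm{poly}(n,m,Q,1/\eta)$ variables and constraints.

Call a depth $x$ in $D_i$ *shallow* if $M_i-x\ge\lambda M_i-1$. All depths in an infinite source are shallow.

**Lemma 1** *Let $d$ be a plan at a state with $\rho\ge1$.*

*(a) If $d_i>0$, then $A_{ij}\ge\lambda$ for some $j$ with $r_j>0$. Moreover, a step on $D_i$ increases $\phi$ by at most $wm$, and both $z_i+1$ and $z_i+d_i$ are shallow.*

*(b) If $A\ge P-\eta/4$ entrywise, then $\sum_id_i\ge\rho$.*

*Proof* (a) Lowering $d_i$ cannot improve (2). With $l=\lceil z_i+d_i\rceil-1\ge z_i$, this gives
$$\eta\le \frac{C_iM_i}{M_i-l}\le w\sum_{j:r_j>0}A_{ij}\le wm .$$
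In particular $M_i-l\ge\lambda M_i$, and all the claims follow.

(b) Choose $j$ with $r_j=\rho$. If $(A^\top d)_j\ge\rho$, we are done. Otherwise, raising $d_i$ for $i\in S_j$ lowers the penalty at rate $wA_{ij}>\eta^{-2}$. The slope of $\phi_i$ is at most $\eta^{-2}$ below depth $(1-\eta^2)M_i$. So every source in $S_j$ is finite and satisfies
$$d_i\ge M_i-z_i-\eta^2M_i\ge(1-\eta)M_iP_{ij}-N_{ij}(z_i).$$
Sum over $S_j$ and use regularity. □

**Lemma 2** *Let $x$ be the depth of $D_i$ at a stopping time of any policy. For every $j$, $\ell\ge1$ and $u\ge0$,*
$$\Pr\Big[x\text{ is shallow and }\max_{k\le\ell}|\xi_{ij}(x+k)-\xi_{ij}(x)|>u\sqrt\ell\Big]\le Ke^{-u^2/K}.$$
*Here and below, indices range only over existing tape entries.*

*Proof* Take $U$ zero–one values in random order, and let $Y_k$ be their centered partial sums. As in Serfling [4], $Y_kU/(U-k)$ is a martingale, and its increments have range at most $2$ for $k\le U/2$. Apply the maximal Azuma–Hoeffding inequality to it, and also to the reversed sequence when $\ell>U/2$. This yields
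$$\Pr\big[\max_{k\le\ell}|Y_k|>u\sqrt\ell\big]\le4e^{-u^2/2}.\tag{3}$$
The same bound holds for independent samples, which settles $M_i=\infty$.

Otherwise let $U=M_i-x$. We may assume $U\ge1$, and then shallowness gives $U\ge\lambda M_i/2$. Given the history, the unread entries are in random order, and their $G_j$ fraction is $P_{ij}-\xi_{ij}(x)/U$. The increment in the lemma is therefore $Y_k-k\xi_{ij}(x)/U$. Since $k\le\sqrt{\ell M_i}$, the second term has absolute value at most
$$(2/\lambda)\sqrt\ell\,\max_l|\xi_{ij}(l)|/\sqrt{M_i}.$$
Apply (3) to the unread entries and to the whole tape. □

We account for a run in hindsight, following the compensated coupling of Vera and Banerjee [5]. Define
$$f_b(x)=\phi(x)+w\|(b-P^\top x)_+\|_1,\qquad\Phi(z,b)=\min_{x\ge z}f_b(x).$$
If $x^\circ$ attains $\Phi(z,b)$, the optimality condition and (1) give
$$f_b(x)-\Phi(z,b)\ge\frac{\eta\,(\|x-x^\circ\|_\infty-1)_+^2}{2M}\qquad(x\ge z).\tag{4}$$

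For a completed run, set $b=\mathcal Q-\xi(Z)$. For a step on $D_i$ from state $z$, put
$$H(s)=\Phi(z+se_i,b)-\Phi(z,b),$$
and call $H(1)$ the *loss* of the step. All quotas are met at the end, so $P^\top Z\ge b$ and $\Phi(Z,b)=\phi(Z)$. The losses thus sum to
$$R=\phi(Z)-\Phi(0,b).$$

**Lemma 3** *The function $H$ is convex and nondecreasing, with $H(0)=0$. The loss is at most the step's increase in $\phi$. If the loss is positive, then $H(s)\ge\eta s^2/(8M)$ for $s\ge4$.*

*Proof* Partial minimization preserves convexity, and the feasible set shrinks as $s$ grows. Let $x^\circ$ attain $\Phi(z,b)$. Replacing $x_i^\circ$ by $\max\{x_i^\circ,z_i+1\}$ proves the second claim. If the loss is positive, then $x^\circ_i<z_i+1$, so (4) gives $H(s)\ge\eta(s-2)^2/(2M)$. □

The vector $b$ depends on the policy, so a small $R$ does not by itself imply small regret. Each of the next two sections must also compare $\Phi(0,b)$ with the optimum.

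## 3 Known distribution model

### 3.1 A lower bound on every policy

Fix $\theta\in(0,1]^n$ and put $c_i=C_i/\theta_i$. For each pair with $P_{ij}>0$, give group $G_j$ the *marks*
$$\mu_{ijl}=\frac{\theta_iM_iP_{ij}}{M_iP_{ij}-l},\qquad l=0,\dots,M_iP_{ij}-1.$$
Let $T_j$ be a sum of $Q_j$ exponential variables whose means are the $Q_j$ smallest marks of $G_j$. All these variables are independent. Define
$$L(t)=\min\{\langle c,v\rangle:v\ge0,\ P^\top v\ge t\},\qquad W_\theta=\mathbb E\,L(T).$$

**Theorem 1** *For every feasible instance and every $\theta$, we have $F\ge W_\theta$.*

*Proof* Take any policy with finite expected cost. We construct from its run a vector $\tilde T$ whose law is that of $T$, whatever the policy.

Say that the $(l+1)$-st fresh $G_j$ tuple from $D_i$ *uses* the mark $\mu_{ijl}$. Let $\mathcal B_j$ be the multiset of the $(r_j)_+$ smallest unused marks of $G_j$.

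Consider a step on $D_i$, and put
$$p_j=\frac{M_iP_{ij}-N_{ij}(z_i)}{M_i},\qquad p=\sum_jp_j=\frac{M_i-z_i}{M_i}.$$
The step yields $G_j$ with probability $p_j/p$. If $p_j>0$, the mark it would use is $\mu_j=\theta_iP_{ij}/p_j$. Set
$$\nu_j=\min\{\mu_j,\max\mathcal B_j\},$$
with $\nu_j=0$ if $p_j=0$ or $\mathcal B_j$ is empty.

If the step yields $G_j$ and $\mathcal B_j$ is nonempty, then $\mathcal B_j$ loses exactly one copy of $\nu_j$. Indeed, it loses $\mu_j$ when $\mu_j\le\max\mathcal B_j$, and its largest element otherwise.

Attach to the step an auxiliary exponential time $\tau$ of rate $p$. These times are independent given the run, and the policy does not see them. Define
$$v_i=\theta_i\sum_{\text{steps on }D_i}\tau,\qquad\tilde T_j=\sum_{\text{steps}}\tau p_j\nu_j.$$
Then $\mathbb E[\langle c,v\rangle\mid\text{run}]=\phi(Z)$. Since $p_j\nu_j\le\theta_iP_{ij}$, we also have $P^\top v\ge\tilde T$, and so $\langle c,v\rangle\ge L(\tilde T)$.

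For $s\in\mathbb R^m_{\ge0}$, consider the process
$$\prod_j\Big(e^{-s_j\tilde T_j}\prod_{\mu\in\mathcal B_j}\frac1{1+s_j\mu}\Big),$$
evaluated with the current partial sums and multisets. One step multiplies it by a factor whose conditional mean is
$$\frac{p}{p+\sum_js_jp_j\nu_j}\cdot\sum_j\frac{p_j}{p}(1+s_j\nu_j)=1.$$
It is thus a bounded martingale. It starts at $\mathbb Ee^{-\langle s,T\rangle}$ and ends at $e^{-\langle s,\tilde T\rangle}$. Hence $\tilde T$ and $T$ have the same Laplace transform and the same law, and $\mathbb E\phi(Z)\ge\mathbb EL(T)$. □

### 3.2 PlanColl: new solution

> **Algorithm 1** PlanColl
>
> While $\rho\ge1$:
> 1. Compute a plan $d$ with $A=P$.
> 2. Take a step on a source with the largest $d_i$.

By Lemma 1, the chosen source has $d_i\ge\rho/n$, and all depths stay shallow.

Let $\kappa$ be the largest absolute value of an entry in the inverse of a nonsingular square submatrix of $P$. Then $\kappa\ge1$, and every positive $P_{ij}$ is at least $1/\kappa$. Singular submatrices do not affect $\kappa$, although nearly singular ones make it large.

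**Theorem 2** *Consider an $\eta$-regular instance with $M_i\ge\eta Q$ for all $i$. There is a $\theta$ such that*
$$W_\theta\le F\le\mathbb E[\text{cost of PlanColl}]\le W_\theta+\mathrm{poly}(n,m,1/\eta,\kappa).$$

The proof has three parts. Lemmas 4 and 5 show that the expected total loss is bounded. Lemma 6 turns this into approximate complementary slackness. Finally, we show that the inequality in Theorem 1 is nearly tight along the run.

### 3.3 Analysis of PlanColl

The first lemma is a standard proximity argument [8, 9], in the form needed here.

**Lemma 4** *Let $\varphi$ be a separable convex function, possibly taking the value $+\infty$. Suppose that $\varphi(x)+w\|(b-P^\top x)_+\|_1$ attains a finite minimum for every $b$. If $x$ is a minimizer for $b$, then some minimizer $x'$ for $b'$ satisfies $\|x'-x\|_\infty\le\kappa\|b'-b\|_1$.*

*Proof* It suffices to treat $b'=b+\delta e_j$. With $s=P^\top x-b$, the objective is separable and convex in $(x,s)$. Let $(x',s')$ be optimal for $b'$.

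The vector $(x'-x,s'-s,\delta)$ lies in the kernel of $[P^\top,-I,-e_j]$. Every kernel vector is a sum of support-minimal kernel vectors that agree with it in sign [10]. Let $(\gamma,0)$ be the sum of those terms whose last coordinate is zero.

By separable convexity, the objective values at $(x,s)+\gamma$ and $(x',s')-\gamma$ sum to at most the two optimal values. The first point is feasible for $b$, so the second is optimal for $b'$.

Each remaining term has a last coordinate $\delta_k\ne0$ and uses linearly independent columns of $[P^\top,-I]$. Extend these columns to a basis. The $x$-part of the term is then either zero or $\delta_k$ times a column of the inverse of a square submatrix of $P^\top$, padded with zeros. Since $\sum_k|\delta_k|=|\delta|$, the bound follows. □

**Lemma 5** *Let $V$ be the number of steps of PlanColl, and let $\Xi=\max_{i,j}|\xi_{ij}(Z_i)|$. Then*
$$\mathbb EV^2\le KQ^2,\qquad\Pr[\Xi>u\sqrt Q]\le Ke^{-u/K},\qquad\mathbb ER\le K.$$

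*Proof* The level falls by at most one per step. For $1\le\rho\le\max_jQ_j$, let $z^\rho$ be the first state of level $\rho$, and let $V_\rho$ count the steps from there on.

Let $\ell\ge a\rho$ be an integer, and suppose a step is taken at depth $z_i^\rho+\ell$. By Lemma 1(a), some unfinished group has $P_{ij}\ge\lambda$. The preceding $\ell$ entries contain fewer than $\rho$ of its tuples, so
$$\xi_{ij}(z_i^\rho)-\xi_{ij}(z_i^\rho+\ell)>\lambda\ell-\rho\ge3\lambda\ell/4.\tag{5}$$
Lemma 2 gives $\Pr[V_\rho>n\ell]\le Ke^{-\ell/K}$. Thus the policy terminates and $\mathbb EV_\rho^2\le K\rho^2$, which proves the first claim.

For $u\ge2na$, we obtain $\Pr[V>uQ]\le Ke^{-u/K}$. Lemma 2 with $x=0$ and $\ell=uQ$ then proves the second claim. Smaller $u$ are covered by enlarging $K$.

For the third claim, let $\varepsilon=1/(4n^2m\kappa)$. Let $\mathcal E_\rho$ be the event that
$$|\xi_{ij}(z_i^\rho+k)-\xi_{ij}(z_i^\rho)|\le\varepsilon\rho\qquad\text{for all }i,j\text{ and }k\le a\rho.$$
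It fails with probability at most $Ke^{-\rho/K}$. On $\mathcal E_\rho$, inequality (5) shows that each source receives at most $a\rho$ further steps. Every state $z$ of level $\rho$ then satisfies $\|\xi(Z)-\xi(z)\|_1\le2nm\varepsilon\rho$.

At such a state, $z+d$ attains $\Phi(z,\mathcal Q-\xi(z))$. By Lemma 4, some $x$ attaining $\Phi(z,b)$ has, for the chosen source,
$$x_i-z_i\ge\rho/n-2\kappa nm\varepsilon\rho=\rho/(2n).$$
If $\rho\ge2n$, the step therefore has zero loss. Every loss is at most $wm$, so Cauchy–Schwarz gives
$$\mathbb ER\le wm\sum_{\rho<2n}\mathbb EV_\rho+wm\sum_{\rho\ge2n}\mathbb E[V_\rho;\mathcal E_\rho^c]\le K+\sum_{\rho\ge1}K\rho e^{-\rho/K}\le K.\qquad□$$

If $Q<4/(\lambda\eta)$, the expected cost is at most $wm\,\mathbb EV\le K$, and Theorem 2 holds with $\theta=\mathbf 1$. From now on assume $Q\ge4/(\lambda\eta)$. A shallow depth $x$ then satisfies $M_i-x\ge3\lambda M_i/4$.

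We next choose $\theta$. Let $\bar z$ be the initial plan, which attains $\Phi(0,\mathcal Q)$ and is shallow. There is a subgradient $c$ of $\phi$ at $\bar z$ for which $\bar z$ also attains $L_w(\mathcal Q)$, where
$$L_w(t)=\min_{x\ge0}\big\{\langle c,x\rangle+w\|(t-P^\top x)_+\|_1\big\}=\max\{\langle y,t\rangle:0\le y\le w\mathbf 1,\ Py\le c\}.$$
Where $\bar z_i=0$, raise $c_i$ to $C_i$, which preserves both properties. Set $\theta_i=C_i/c_i$. Infinite sources have $\theta_i=1$. For finite sources, the formula for the slopes gives
$$0\le\theta_iM_i-(M_i-\bar z_i)\le1,\qquad3\lambda/4\le\theta_i\le1.\tag{6}$$
Thus $\theta_i$ is essentially the fraction of $D_i$ that the initial plan leaves unseen.

Write $\beta(x)=\phi(x)-\phi(\bar z)-\langle c,x-\bar z\rangle$. For the completed run, let $y$ attain the maximum in $L_w(b)$. Put $\Delta=c-Py\ge0$ and $s=P^\top Z-b\ge0$. The number $s_j$ is the surplus of collected $G_j$ tuples.

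**Lemma 6** $\ \beta(Z)+\langle\Delta,Z\rangle+\langle y,s\rangle\le R+K(1+\Xi^2/Q)$.

*Proof* Let $\alpha=\phi(\bar z)-\langle c,\bar z\rangle$. The left side equals $\phi(Z)-\alpha-L_w(b)$. It is therefore enough to bound
$$\Gamma(b)=\Phi(0,b)-\alpha-L_w(b).$$
Put $\delta=\|b-\mathcal Q\|_1\le nm\Xi$.

Suppose first that $\kappa\delta\le\lambda\eta Q/4$. By Lemma 4, some $x$ attaining $L_w(b)$ has $\|x-\bar z\|_\infty\le\kappa\delta$. Between $\bar z_i$ and $x_i$, at least $\lambda M_i/2$ entries remain, so the slope of $\phi_i$ changes by at most $K/M_i\le K/Q$ at each integer. Hence
$$\Gamma(b)\le\beta(x)\le K(\kappa\delta+1)^2/Q.$$

Otherwise $\delta\ge Q/K$. We have $\Gamma(\mathcal Q)=0$, and $\Gamma$ is $2w$-Lipschitz in the $\ell_1$ norm. Hence $\Gamma(b)\le2w\delta\le K\delta^2/Q$. □

*Proof of Theorem 2* Apply the construction of Theorem 1 to PlanColl. Weak duality gives
$$\langle c,v\rangle-L(\tilde T)\le\langle\Delta,v\rangle+\langle y,P^\top v-\tilde T\rangle.$$
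Average over the auxiliary times. Every step has $p\ge\lambda$, so
$$\phi(Z)-\mathbb E[L(\tilde T)\mid\text{run}]\le\langle\Delta,Z\rangle/\lambda+\langle y,\omega\rangle,\qquad\omega_j=\sum_{\text{steps}}\frac{\theta_iP_{ij}-p_j\nu_j}{p}.\tag{7}$$
The left side has expectation $\mathbb E\phi(Z)-W_\theta$.

Let $\mathcal E$ be the event $\Xi\le\lambda\eta Q/(4\kappa)$. The left side of (7) is at most $wmV$. By Lemma 5, the complement of $\mathcal E$ contributes at most $KQe^{-\sqrt Q/K}\le K$ to its expectation. On $\mathcal E$, every pair with $P_{ij}>0$ satisfies
$$M_iP_{ij}-N_{ij}(Z_i)=P_{ij}(M_i-Z_i)-\xi_{ij}(Z_i)\ge\lambda M_iP_{ij}/2.\tag{8}$$
So throughout the run such pairs have $p_j>0$ and $\mu_j\le B:=2/\lambda$.

*From $\omega_j$ to marks.* For step $t$, let $\delta_t=\min\{\mu_j-\nu_j,B\}$ if the step yields $G_j$, and $\delta_t=0$ otherwise. Put
$$J_j=\sum_t\delta_t,\qquad Y_j=\sum_t\mathbb E[\delta_t\mid\text{past}]-2J_j.$$
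On $\mathcal E$ the truncation is inactive, so $\omega_j=Y_j+2J_j$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the running value of $e^{Y_j/(2B)}$ is a supermartingale. Therefore $\mathbb E(Y_j)_+\le2B$.

*Bounding $J_j$ on $\mathcal E$.* Over the steps that yield $G_j$, the values $\nu_j$ add up to the sum of the $Q_j$ smallest marks. So $J_j$ is the sum of the $Q_j+s_j$ used marks minus the sum of the $Q_j$ smallest ones. Subtracting $1$ from each mark gives
$$J_j\le s_j+\sum_{\mu\text{ used}}(\mu-1)_++\sum_{\mu\text{ unused}}(1-\mu)_+.\tag{9}$$
Infinite sources contribute nothing to these sums. For a finite source, put $l^*=(1-\theta_i)M_iP_{ij}$. Then
$$\mu_{ijl}-1=\frac{l-l^*}{M_iP_{ij}-l}.$$
Only indices between $l^*$ and $N_{ij}(Z_i)$ contribute to (9). By (6) and (8), their denominators are at least $M_i/K$. Also, by (6),
$$|N_{ij}(Z_i)-l^*|\le|Z_i-\bar z_i|+\Xi+1.$$
Using (1) and $M_i\ge\eta Q$, we conclude that
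$$J_j\le s_j+K\sum_i\frac{(|Z_i-\bar z_i|+\Xi+2)^2}{M_i}\le s_j+K\big(\beta(Z)+1+\Xi^2/Q\big).$$

By Lemma 6, the right side of (7) is thus at most
$$K(R+1+\Xi^2/Q)+w\sum_j(Y_j)_+$$
on $\mathcal E$. By Lemma 5, this has expectation at most $K$. □

### 3.4 The duplicate-free case revisited

If all sources are infinite, then $\theta=\mathbf 1$ and every mark equals $1$. For fixed $P$ and costs, the value of the dynamic program in [1, §3.1] is therefore, uniformly in the quotas,
$$F=\mathbb E\min\{\langle C,v\rangle:v\ge0,\ P^\top v\ge T\}+O(1),$$
where the $T_j\sim\mathrm{Gamma}(Q_j,1)$ are independent.

Consider the unit-cost setting of [1, Theorem 2]. The sources have distributions $(P_1^*,1-P_1^*)$ and $(1-P_2^*,P_2^*)$, with $P_1^*+P_2^*>1$, and $Q_1:Q_2=P_1^*:P_2^*$. The quota vector lies in the interior of the cone spanned by the two distributions. Thus $L(T)=T_1+T_2$ except with exponentially small probability, and $F=Q+O(1)$.

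The last required tuple costs at least $1/\max_jP_j^*$ in expectation. So if both $P_j^*<1$, then $F-Q=\Theta(1)$. This corrects the finite limit for $\sqrt Q\,(F-Q)$ stated there.

## 4 Unknown distribution model

The policy now knows the costs, the sizes and $\eta$, but not $P$. The duplicate-aware algorithms of [1] also use the sizes. In this section we make no assumption about $\kappa$ or about the smallest source size.

### 4.1 Proposed PlanLearn algorithm

Define
$$h=\min\{Q,M^{2/3}\},\qquad g(l)=\max\big\{h^{1/4}\max(l,1)^{-3/4},\ h^{-1/2}\big\}.$$
We plan with optimistic estimates, as in [11], and use $g$ as the bonus. Like the bonus of MOSS [12], it is tuned to a horizon so that no logarithm is lost. Here that horizon is $h$, which can be much smaller than the number of steps.

> **Algorithm 2** PlanLearn
>
> While $\rho\ge1$ and fewer than $Q^2$ steps have been taken:
> 1. Set $A_{ij}=\min\{1,\ N_{ij}(z_i)/\max(z_i,1)+g(z_i)\}$.
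> 2. Compute a plan $d$. If $d=0$, leave the loop.
> 3. Take a step on a source maximizing $d_i\,g(\min\{z_i,\rho\})$.
>
> If a quota is still unmet, query the sources cyclically until all are met.

Line 3 selects the source that contributes the most uncertainty to the plan.

### 4.2 Analysis of PlanLearn

**Theorem 3** *On every $\eta$-regular instance, the expected cost of PlanLearn is at most*
$$F+\mathrm{poly}(n,m,1/\eta)\cdot\min\{Q^{1/2},M^{1/3}\}.$$

Let $Z$ be the depth vector when the loop ends. Run an optimal policy that knows $P$ on the same tapes, and let $Z^*$ be its final depth vector. For a power of two $\sigma\ge1$, let $z^\sigma$ be the first state reached in the loop with level at most $\sigma$, if there is one.

By Lemma 1(a), all depths reached in the loop are shallow, and $\phi(Z)\le wmQ^2$. While a group is unfinished, regularity provides a source in which its unseen tuples form a fraction at least $\eta^2$. So the cyclic phase costs at most $nQ/\eta^2$ in expectation, from any state.

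We also have $Q\le nmh^{3/2}$. The theorem is therefore immediate when $h\le K$, and we may assume
$$h^{1/8}\ge\max\{6/\lambda,\ 4n\},\qquad h>2na.\tag{10}$$

**Definition 3** Let $X\ge1$ be the least number such that the following hold for all $i,j$.

1. $|\xi_{ij}(l)|\le l\,(g(l)+X/\sqrt h)$ for all $l\ge1$.
2. $|\xi_{ij}(z_i^\sigma+k)-\xi_{ij}(z_i^\sigma)|\le X\sigma g(\sigma)$ whenever $z^\sigma$ exists and $k\le a\sigma$.
3. $|\xi_{ij}(x+k)-\xi_{ij}(x)|\le X(\sqrt h+k/\sqrt h)$ for all $k\ge0$ and each shallow $x\in\{Z_i,Z_i^*\}$.

The *clean event* is $X\le h^{1/8}$.

Lemma 7 bounds $X$. On the clean event, Lemma 8 bounds the number of remaining steps and Lemma 9 bounds the total loss.

**Lemma 7** *For $u\ge1$, we have $\Pr[X>u]\le Ke^{-u^{2/3}/K}$.*

*Proof* For a power of two $\ell$, put
$$q_\ell=\sqrt\ell\,g(\ell)=\max\{(h/\ell)^{1/4},(\ell/h)^{1/2}\}.$$
These numbers are at least $1$ and grow geometrically as $\ell$ moves away from $h$. Substitute $u$ for $X$ in Definition 3, and consider each kind of violation.

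- Violating condition 1 at some $l\in(\ell/2,\ell]$ requires a deviation above $\frac12(q_\ell+u\sqrt{\ell/h})\sqrt\ell$. The sum in parentheses is at least $u^{1/3}$, because $q_\ell^2\cdot u\sqrt{\ell/h}\ge u$.
- Violating condition 2 with $\sigma=\ell$ requires a deviation above $uq_\ell\sqrt\ell$ within $a\ell$ entries.
- Violating condition 3 at some $k\in(\ell/2,\ell]$ with $k>h$ requires a deviation above $\frac12uq_\ell\sqrt\ell$.

Each deviation is measured from a stopping time of one of the two policies. By Lemma 2, each has probability at most $K\exp(-(q_\ell^2+u^{2/3})/K)$. Violating condition 3 with $k\le h$ has probability at most $Ke^{-u^2/K}$. Sum over $i$, $j$ and $\ell$. □

Condition 1, together with $g(0)\ge1$, implies
$$-X/\sqrt h\le A_{ij}-P_{ij}\le2g(z_i)+X/\sqrt h\le3Xg(z_i).\tag{11}$$

**Lemma 8** *On the clean event, every plan has $\sum_id_i\ge\rho$, and the loop meets all quotas. For each power of two $\sigma\ge\sqrt h$, every source receives at most $a\sigma$ steps from $z^\sigma$ on.*

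*Proof* By (10), $X/\sqrt h\le\eta/4$. The claim about plans thus follows from (11) and Lemma 1(b).

Suppose a step is taken at depth $z_i^\sigma+a\sigma\ge\sqrt h$. Since $g(\sqrt h)=h^{-1/8}$, at that depth $A_{ij}-P_{ij}\le3h^{-1/8}\le\lambda/2$. By Lemma 1(a), some unfinished group has $P_{ij}\ge\lambda/2$. By condition 2, the preceding $a\sigma$ entries contain at least $2\sigma-X\sigma g(\sigma)\ge\sigma$ of its tuples. The group would then be finished, a contradiction.

Taking $\sigma\in[Q,2Q)$ bounds the total number of steps by $2naQ<Q^2$. So neither early exit occurs. □

**Lemma 9** *On the clean event, $R\le KX^2\sqrt h$.*

*Proof* Consider a step on $D_i$ from a state $z$ of level $\rho\ge\sqrt h$. Put $\zeta=\xi(Z)-\xi(z)$, so that $b-P^\top z=r-\zeta$. Apply Lemma 8 and condition 2 with $\sigma\in[\rho,2\rho)$ to get
$$\|\zeta\|_1\le KX\rho g(\rho)\le K\rho.$$
Let $z+d^*$ attain $\Phi(z,b)$. Comparison with $z$ gives $\|d^*\|_1\le K\rho$.

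Write $\hat f$ for the objective (2). The lower and upper bounds in (11) give, respectively,
$$\hat f(d^*)\le f_b(z+d^*)+w\|\zeta\|_1+wm\|d^*\|_1X/\sqrt h,$$
$$f_b(z+d)\le\hat f(d)+w\|\zeta\|_1+3wmX\sum_kd_kg(z_k).$$
Let $\gamma=g(\min\{z_i,\rho\})$. The selection rule and $\sum_kd_k\ge\rho$ imply
$$\sum_kd_kg(z_k)\le nd_i\gamma,\qquad\rho g(\rho)\le nd_i\gamma.\tag{12}$$
Since $\hat f(d)\le\hat f(d^*)$ and $g\ge h^{-1/2}$, these inequalities combine to
$$H(d_i)\le f_b(z+d)-f_b(z+d^*)\le KXd_i\gamma.\tag{13}$$

We have $\rho g(\rho)\ge h^{3/8}$ and $\gamma\le h^{1/4}$. So (10) and (12) give $d_i\ge4$. By convexity, the loss of the step is at most $KX\gamma$.

Now suppose that $z_i\ge h$, $\rho>h$ and the loss is positive. Since $\rho\le Q$, we must have $h=M^{2/3}$. Also $\gamma=g(\rho)=h^{-1/2}$, so $d_i\ge\rho/n$. Lemma 3 and (13) give $d_i\le KXM/\sqrt h$, and hence
$$\rho\le KXh.\tag{14}$$

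It remains to add up the losses, in three classes.

- Steps with $\rho<\sqrt h$ number at most $K\sqrt h$ by Lemma 8. Each loses at most $wm$.
- Other steps with $z_i<\min\{h,\rho\}$ have $\gamma=g(z_i)$. Together they lose at most $KXn\sum_{l<h}g(l)\le KX\sqrt h$.
- All remaining steps have $\gamma=g(\rho)$, and those with positive loss satisfy (14). For each power of two $\sigma\ge\sqrt h$, at most $na\sigma$ of them have $\rho\in(\sigma/2,\sigma]$. Together they lose at most $KX\sum_{\sigma\le KXh}\sigma g(\sigma)\le KX^2\sqrt h$. □

*Proof of Theorem 3* We first show that on the clean event
$$\phi(Z)-\phi(Z^*)\le KX^2\sqrt h.\tag{15}$$
The optimal policy meets all quotas, so $P^\top Z^*\ge b-(\xi(Z^*)-\xi(Z))$. For each $i$, the smaller of $Z_i$ and $Z_i^*$ is shallow. Condition 3 therefore gives
$$f_b(Z^*)\le\phi(Z^*)+KX\big(\sqrt h+\|Z^*-Z\|_\infty/\sqrt h\big).\tag{16}$$

Suppose $h=Q$. We may assume $\phi(Z^*)\le\phi(Z)$, and $\phi(Z)\le KQ$ by Lemma 8. Then $\|Z^*-Z\|_\infty\le Kh$. Since $\phi(Z)\le R+f_b(Z^*)$, Lemma 9 and (16) prove (15).

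Suppose instead $h=M^{2/3}$, and let $x^\circ$ attain $\Phi(0,b)$. By (4) and Lemma 9,
$$\|Z-x^\circ\|_\infty\le1+\sqrt{2MR/\eta}\le KXh.$$
Put $t=(\|Z^*-x^\circ\|_\infty-1)_+$. Applying (4) to $Z^*$ and then using (16), we find
$$\Phi(0,b)-\phi(Z^*)\le KX^2\sqrt h+\frac{KXt}{\sqrt h}-\frac{\eta t^2}{2M}\le KX^2\Big(\sqrt h+\frac Mh\Big).$$
As $M/h=\sqrt h$, adding $R$ proves (15).

By Lemma 7, $\mathbb EX^2\le K$, and the clean event fails with probability at most $Ke^{-h^{1/12}/K}$. The cyclic phase is entered only when it fails. The failure event and the cyclic phase thus add at most $KQ^2e^{-h^{1/12}/K}\le K$ to the expected regret. □

### 4.3 A matching lower bound

**Theorem 4** *Let $Q\ge100$ and $10Q\le M<\infty$. There are two $\frac14$-regular instances, each with two unit-cost sources of size $M$ and quotas $(Q,0)$, such that every policy that is not told $P$ has regret $\Omega(\min\{Q^{1/2},M^{1/3}\})$ on one of them.*

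*Proof* With $h\ge100$ as above, put $\ell=\lfloor h/100\rfloor$ and $\delta=\lfloor M/(10\sqrt h)\rfloor$. Since $M\ge h^{3/2}$, we have $\delta\ge10\ell$.

In both instances, $D_1$ contains $u_1=\lfloor M/2\rfloor$ tuples of $G_1$. In the instance $I^\pm$, the source $D_2$ contains $u_2=u_1-Q\pm\delta$ of them. Both fractions are at least $1/4$, and regularity follows.

A query to a source with $u$ unseen $G_1$ tuples finds one with probability $u/M$. So if $k$ denotes the random number of $G_1$ tuples taken from $D_2$, the expected cost is $\mathbb E\chi(k)$, where
$$\chi(k)=\sum_{l<k}\frac M{u_2-l}+\sum_{l<Q-k}\frac M{u_1-l}.$$
Any fixed $k\le Q$ can be realized, so $F=\min_k\chi(k)$. In $I^\pm$,
$$\chi(k+1)-\chi(k)=\frac{M(2k+1\mp\delta)}{(u_2-k)(u_1-Q+k+1)}.$$
In $I^-$ this is always at least $\delta/M$. In $I^+$ it is at most $-\delta/(2M)$ for $k<2\ell$.

Let $\mathcal A$ be the event that the policy reaches depth $\ell$ in $D_2$. In both instances, each of the first $\ell$ entries of that tape lies in $G_1$ with conditional probability between $1/4$ and $3/4$. Thus $\mathbb Ek\ge\ell\Pr[\mathcal A]/4$, while $k<\ell$ outside $\mathcal A$. The regrets satisfy
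$$\mathrm{Reg}^-\ge\frac{\ell\delta}{4M}\Pr{}^-[\mathcal A],\qquad\mathrm{Reg}^+\ge\frac{\ell\delta}{2M}\Pr{}^+[\mathcal A^c].$$

The event $\mathcal A$ is determined by those $\ell$ entries together with randomness whose law is the same in both instances. The conditional probabilities of the entries differ between the instances by at most $3\delta/M$. By the chain rule and the bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$, the relative entropy is at most $48\ell\delta^2/M^2\le1/2$.

Pinsker's inequality gives $\Pr^-[\mathcal A]+\Pr^+[\mathcal A^c]\ge1/2$. The two regrets therefore sum to at least $\ell\delta/(8M)=\Omega(\sqrt h)$. □

For $M=10Q$, both instances have $\kappa\le7$. On these same instances, Theorem 2 gives regret bounded by an absolute constant. The $Q^{1/3}$ term is thus caused entirely by not knowing $P$.

## 5 Related work

**Distribution tailoring** The model and the earlier algorithms come from [1, 2]. Adaptive submodular cover provides logarithmic approximation ratios for a broad class of covering problems [13, 14], but such ratios allow regret linear in $Q$. Harding, Singh and Kandasamy [15] collect data from costly sources with known group distributions, with estimation error as the objective.

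**Bounded regret** Re-solving gives bounded regret in revenue management under nondegeneracy [16]. Later work removed that assumption for several allocation and pricing problems [5, 17–19]. We borrow from this line both the step-by-step hindsight accounting and the idea of acting on the largest coordinate of a plan. In those models the law of future arrivals is exogenous. With duplicates it depends on the policy, which is the difficulty that Theorem 1 resolves.

**Exponential benchmarks** Poisson embedding is classical for coupon collection [6]. Crutchfield et al. [7] compare scheduling policies with an optimum that knows hidden exponential thresholds. The duplicate-free case of Theorem 1 is an instance of these ideas. To our knowledge, the invariant law for depleting sources and its tightness up to a constant are new.

**Learning with depletion** The closest work is the optimal discovery problem of Bubeck, Ernst and Garivier [3], which has one group of interest. For disjoint sources, they show that the informed greedy policy is optimal. They also prove an $O(\sqrt{nt\log t})$ regret bound on discoveries after $t$ queries, and a waiting-time bound that implies first-order optimality. Their algorithm needs neither uniform sampling nor known sizes. With those two assumptions, we obtain the sharp rate in cost for multiple quotas.

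Square-root rates also govern the worst case of bandits with knapsacks [11, 20] and of rotting bandits [21]. Faster rates are known under gap conditions [22], and for strongly convex objectives with an interior optimum [23]. Theorem 3 needs neither a gap nor an interior optimum. Its exponent comes from the same balance between quadratic drift and square-root noise as in cube-root asymptotics [24].

## 6 Extensions

**Overlapping groups** Lemmas 1–3 and §4.2 never use the disjointness of groups. Theorem 3 therefore also holds when a tuple counts toward several quotas, for example separate quotas on gender and race as proposed in [1, §7]. Theorem 1 does use disjointness, through the identity $\sum_jp_j=p$, so we do not claim Theorem 2 in that setting.

**Remaining assumptions** We do not know whether the condition $M_i\ge\eta Q$ can be removed from Theorem 2. When it fails, or when $\kappa$ is large, Theorem 3 still applies. Overlapping sources and unknown source sizes are not covered.

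## 7 Conclusions

For regular instances with known distributions and sources that are not too small, one linear program per fresh tuple comes within a constant of the exact optimum. That constant depends only on the dimensions, the regularity parameter and the condition number. When the distributions must be learned and the sizes are known, the optimal worst-case regret for fixed dimensions and regularity parameter is $\Theta(\min\{Q^{1/2},M^{1/3}\})$ in the range $M\ge10Q$. Duplicates raise the cost of collection, but they also curve the cost function, and this curvature limits what a learner can lose.

## References

1. Chang, J., Cui, B., Nargesian, F., Asudeh, A., Jagadish, H.V.: Data distribution tailoring revisited: cost-efficient integration of representative data. VLDB J. **33**, 1283–1306 (2024)
2. Nargesian, F., Asudeh, A., Jagadish, H.V.: Tailoring data source distributions for fairness-aware data integration. PVLDB **14**(11), 2519–2532 (2021)
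3. Bubeck, S., Ernst, D., Garivier, A.: Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. JMLR **14** (2013)
4. Serfling, R.J.: Probability inequalities for the sum in sampling without replacement. Ann. Statist. **2** (1974)
5. Vera, A., Banerjee, S.: The Bayesian prophet: a low-regret framework for online decision making. Manag. Sci. **67** (2021)
6. Holst, L.: On birthday, collectors', occupancy and other classical urn problems. Int. Stat. Rev. **54** (1986)
7. Crutchfield, C., Dzunic, Z., Fineman, J.T., Karger, D.R., Scott, J.H.: Improved approximations for multiprocessor scheduling under uncertainty. In: SPAA (2008)
8. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34** (1986)
9. Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM **37** (1990)
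10. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications (1969)
11. Agrawal, S., Devanur, N.R.: Bandits with concave rewards and convex knapsacks. In: EC (2014)
12. Audibert, J.-Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: COLT (2009)
13. Golovin, D., Krause, A.: Adaptive submodularity: theory and applications in active learning and stochastic optimization. JAIR **42** (2011)
14. Al-Thani, H., Cui, Y., Nagarajan, V.: Minimum cost adaptive submodular cover. arXiv:2208.08351
15. Harding, M.O., Singh, V., Kandasamy, K.: Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894
16. Jasin, S., Kumar, S.: A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. Math. Oper. Res. **37** (2012)
17. Arlotto, A., Gurvich, I.: Uniformly bounded regret in the multisecretary problem. Stoch. Syst. **9** (2019)
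18. Bumpensanti, P., Wang, H.: A re-solving heuristic with uniformly bounded loss for network revenue management. Manag. Sci. **66** (2020)
19. Vera, A., Banerjee, S., Gurvich, I.: Online allocation and pricing: constant regret via Bellman inequalities. Oper. Res. **69** (2021)
20. Badanidiyuru, A., Kleinberg, R., Slivkins, A.: Bandits with knapsacks. J. ACM **65** (2018)
21. Seznec, J., Locatelli, A., Carpentier, A., Lazaric, A., Valko, M.: Rotting bandits are no harder than stochastic ones. In: AISTATS (2019)
22. Sankararaman, K.A., Slivkins, A.: Bandits with knapsacks beyond the worst case. In: NeurIPS (2021)
23. Berthet, Q., Perchet, V.: Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In: NeurIPS (2017)
24. Kim, J., Pollard, D.: Cube root asymptotics. Ann. Statist. **18** (1990)
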